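# LPGA: Cube-Root Complexity for Decentralized Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized minimization of $\sum_i f_i(x_i)+h(\sum_iA_ix_i)$ under the hypotheses of the main theorem for the nested primal-dual gradient algorithm (NPGA) of Li and Su: the $f_i$ are smooth and strongly convex, $h$ is any closed convex function, and $A=[A_1,\dots,A_n]$ has full row rank. The complexity bound of NPGA is linear in the condition number of the coupling, and accelerated methods reduce this dependence to a square root. We give a deterministic learned-metric primal-dual gradient algorithm (LPGA) for which the dependence is a cube root when the local ranks are bounded. LPGA has optimal gradient complexity, can attain an asymptotic linear rate independent of $A$, and runs on time-varying directed networks. For general local ranks, the cube-root bound holds for the Frobenius condition number. We prove matching lower bounds on matrix products for all deterministic algorithms, and on communication for support-respecting algorithms on every fixed graph.

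**Index Terms:** Constraint-coupled optimization, linear convergence, variable metric, lower bounds, time-varying networks.

## I. Introduction

Let $n$ agents, each communicating only with its neighbors, cooperate to solve

$$\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n f_i(x_i)+h\Big(\sum_{i=1}^nA_ix_i\Big).\tag{P1}$$

Only agent $i$ has access to $f_i$ and $A_i\in\mathbb R^{p\times d_i}$, whereas every agent knows $h:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. Resource allocation and vertical federated learning have this form.

Suppose that each $f_i$ is $\mu$-strongly convex and $l$-smooth, and that $AA^\top\succeq\nu I$ for some $\nu>0$. For a target accuracy $\varepsilon$, put

$$\kappa_f=\frac l\mu,\quad \kappa_{\rm loc}=\frac{n\max_i\|A_i\|^2}{\nu},\quad \kappa=\kappa_f\kappa_{\rm loc},\quad r=\max_i\operatorname{rank}A_i,\quad L=\ln\frac1\varepsilon .$$

We address two questions:

1. Must every additional digit of accuracy be paid for with the conditioning of $A$?
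2. What is the complexity of (P1) when each agent owns few variables?

On the first question, linear convergence under the row-rank condition was proved for DCPA [2] and for the NPGA framework [1, Theorems 1 and 2]. Li and Lau [3] obtained accelerated rates for general $h$ with their method MiD2A. For equality constraints, Yarmoshik et al. [4] proved upper and lower bounds that match when the local dimensions are unrestricted; see [5] for mixed affine constraints. These results, listed in Table I, have three limitations.

1. Their product and communication counts multiply $L$ by at least $\sqrt\kappa$.
2. They do not improve when $r$ is small. In the ridge regression experiment of [1], for example, $r\le2$.
3. They assume a fixed graph. The time-varying case is posed as future work in [1], and the recent time-varying method of [6], designed for nonsmooth costs, has a sublinear guarantee.

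**Table I.** Orders of complexity on a fixed graph with diameter $\Delta$ and gossip condition number $\kappa_W$. Here $E=\min\{\sqrt\kappa L,\ (r\kappa L^2)^{1/3}+\sqrt{\kappa_f}L\}$. A tilde hides logarithms that do not involve $\varepsilon$. The bounds of [1] and [3] contain network-dependent condition numbers, which we replace by their lower bound $\kappa_{\rm loc}$.

| Method | $h$ | Gradients | Matrix products | Rounds |
|---|---|---|---|---|
| NPGA [1] | general | $\kappa L$ | $\kappa L$ | $\kappa L$ |
| MiD2A [3] | general | $\tilde O(\kappa_f\sqrt{\kappa_{\rm loc}}L)$ | $\tilde O(\sqrt\kappa L)$ | $\tilde O(\sqrt{\kappa\kappa_W}L)$ |
| [4] | equality constraint | $\sqrt{\kappa_f}L$ | $\sqrt\kappa L$ | $\sqrt{\kappa\kappa_W}L$ |
| LPGA | general | $\sqrt{\kappa_f}L$ | $E$ | $\Delta E$, or $\tilde O(\sqrt{\kappa_W}E)$ by gossip |

On the second question, the closest ideas come from centralized computation. Conjugate gradients benefit from having few large eigenvalues [7]. Cube-root bounds are known for quadratics with bounded Hessian trace [8]. Karmarkar, O'Carroll and Sidford [9] solve matrix games by testing each step and learning a low-rank part of the matrix when the test fails.

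We borrow this test-and-learn principle. However, an explicitly known low-rank part of $A$ still couples the agents, so solving subproblems that contain it requires communication. We put everything that is learned into the metric of the multiplier. Since $h$ is public, steps in this metric need no communication.

Our contributions are as follows.

1. LPGA converges linearly under the hypotheses on (P1) in [1, Theorem 1], also on time-varying directed networks. Its asymptotic rate can be made independent of $A$ (Theorem 1).
2. It attains the bounds of Table I (Theorem 2). For bounded $r$, the term $\sqrt\kappa L$ becomes $\kappa^{1/3}L^{2/3}+\sqrt{\kappa_f}L$, which improves on [4] even for equality constraints. A variant adapts to the unknown spectrum of $A$ (Theorem 3).
3. The cube-root bound is tight, including the power of $L$ (Theorem 4).

We do not treat the private nonsmooth terms allowed in [1, Theorem 4].

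## II. Preliminaries

*Notations:* Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For $P\succ0$, $\|v\|_P^2=v^\top Pv$. The conjugate of $h$ is $h^*$, and $\iota_b$ is the indicator of $\{b\}$. We write $x=(x_1,\dots,x_n)$ and $f(x)=\sum_if_i(x_i)$.

**Lemma 1** ([15, Theorems 5.26 and 10.34]).

(i) If $h$ is convex and $l_h$-smooth, then $h^*$ is $1/l_h$-strongly convex.

(ii) Let $\Psi$ be the sum of a convex $l_0$-smooth function and a closed proper convex function, and let $m$ minimize $\Psi$. After $k\ge1$ steps from $\lambda$, FISTA returns $\lambda'$ with
$$\Psi(\lambda')-\Psi(m)\le \frac{2l_0\|\lambda-m\|^2}{(k+1)^2}.$$

## III. Algorithm Design

The Lagrangian of (P1) is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax\rangle-h^*(\lambda)$. The following assumptions hold throughout.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $l$-smooth, with $\mu>0$. The function $h$ is closed, proper and convex, and $\mathcal L$ has a saddle point.

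The saddle points then form a set $\{x^*\}\times\Lambda^*$, described by $\nabla f(x^*)=-A^\top\lambda^*$ and $Ax^*\in\partial h^*(\lambda^*)$.

**Assumption 2.** For a known $\nu>0$, one of the following holds:

- (a) $AA^\top\succeq\nu I$;
- (b) $h$ is $l_h$-smooth and $AA^\top+(l/l_h)I\succeq\nu I$;
- (c) $h=\iota_b$, and every nonzero eigenvalue of $AA^\top$ is at least $\nu$.

Case (a) is the setting of [1, Theorem 1]. The other cases need no rank condition.

**Assumption 3.** One of the following holds.

(i) The graph is fixed, undirected and connected, with diameter $\Delta$.

(ii) There is a known integer $\chi$ such that, for every $j\ge1$, any $j\chi$ consecutive rounds allow the agents to apply a matrix $C\in\mathbb R^{n\times n}$ to their data, where
$$\mathbf 1^\top C=\mathbf 1^\top,\qquad \phi:=C\mathbf 1>0,\qquad \big\|\operatorname{diag}(\phi)^{-1}C-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le2^{-j}.$$

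**Remark 1.** On a fixed graph, Chebyshev gossip gives (ii) with $\chi=O(\sqrt{\kappa_W})$ [16]. Condition (ii) also holds for time-varying doubly stochastic matrices with $\|W^t-\frac1n\mathbf 1\mathbf 1^\top\|\le1-1/\chi$, and for push-sum on uniformly strongly connected digraphs [17].

All communication goes through one routine.

**Lemma 2.** For $\rho\in(0,1)$ there is a routine $\mathrm{Sum}$ that turns local vectors $v_i\in\mathbb R^p$ into a vector $s$, identical at all agents, and local remainders $c_i$, with
$$s+\sum_ic_i=\sum_iv_i,\qquad \sum_i\|c_i\|\le\rho\sum_i\|v_i\|.$$
It takes at most $2\Delta$ rounds under Assumption 3(i), and $2\chi\lceil\log_2(2n/\rho)\rceil$ rounds under Assumption 3(ii). Each message contains at most $p+1$ numbers.

*Proof.* See Appendix A.

Fix bounds
$$\kappa_A\ge\max\{1,\|A\|^2/\nu\},\qquad \tau\ge\|A\|_F^2/\nu .$$
In case (a) one may take $\kappa_A=\kappa_{\rm loc}$ and $\tau=r\kappa_{\rm loc}$. We call $x$ an *$\varepsilon$-solution* if $\|x-x^*\|^2\le\varepsilon R^2$, where
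$$R^2=\|x^*\|^2+\frac1{4\mu l}\min_{\lambda^*\in\Lambda^*}\|\lambda^*\|^2_{AA^\top+\nu I}.$$

Replacing $(f,A,h)$ by $(f/\mu,\ A/\sqrt\nu,\ h(\sqrt\nu\,\cdot)/\mu)$ preserves the assumptions and the quantities $x^*,R,\kappa_f,\kappa_A,\tau$. **From now on we therefore take $\mu=\nu=1$ and $l=\kappa_f$.** Put $Q=AA^\top$.

The ideal metric for the multiplier is $Q+I$, but assembling it takes $p$ calls to Sum. LPGA starts from the metric $P=\theta I$, for a parameter $\theta\in[1,\kappa_A]$, and enlarges $P$ only when a step reveals a direction in which it is too small. Set

$$K=\lceil8\sqrt{\kappa_f}\rceil,\quad T=\lceil40\sqrt\theta\rceil,\quad N=KT,\quad \beta=\frac1{32\kappa_f\theta},$$
$$\Gamma=1000\,p\kappa_f\kappa_A,\quad \eta=\Gamma^{-3},\quad \rho=\frac{\eta}{n\kappa_A}.$$

Then $N\le369\sqrt{\kappa_f\theta}\le\Gamma$.

An *epoch* consists of steps $t=1,\dots,N$, divided into $K$ consecutive blocks of $T$ steps. A step in block $k$ has weight $w_t=(2k-1)/(K^2T)$. Let $W_t=\sum_{s\le t}w_s$, so that $W_N=1$. All agents keep identical copies of $P$, a counter $j$, the multiplier $\lambda$, and an estimate $y$ of $Ax$.

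**Algorithm LPGA.** Initialize $x^0=0$, $\lambda^0=y^0=c_i^0=0$, $P=\theta I$ and $j=0$.

Each epoch starts with $u^0=x^0$. At the beginning of block $k$, agent $i$ evaluates $\nabla f_i(z_i^k)$, where
$$z^k=\frac1{k^2}\Big(\sum_{m=1}^{k-1}(2m-1)u^m+(2k-1)u^{k-1}\Big).$$
For each step $t$ of the block, the following *trial* is repeated until it is accepted.

1. *Multiplier step.* Let $m^t$ be the minimizer of
$$\Psi_t(\lambda)=W_th^*(\lambda)-\Big\langle\sum_{s=1}^{t-1}w_sy^s+w_ty^{t-1},\lambda\Big\rangle+\frac\beta2\|\lambda-\lambda^0\|_P^2 .$$
All agents run the same local solver (Lemma 3) to find the same $\lambda^t$ with
$$\xi_t:=\Psi_t(\lambda^t)-\Psi_t(m^t)\le\tfrac12\beta\eta^2\|m^t-\lambda^0\|_P^2.\tag{1}$$

2. *Primal step.* Set
$$x_i^t=\frac{Tx_i^{t-1}+u_i^{k-1}-16Tw_t\big(\nabla f_i(z_i^k)+A_i^\top\lambda^t\big)}{T+1}.\tag{2}$$

3. *Tracking.* Apply Sum to the vectors $A_i(x_i^t-x_i^{t-1})+c_i^{t-1}$. Add its common output to $y^{t-1}$ to obtain $y^t$, and call the remainders $c_i^t$.

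4. *Test.* Put $v=P^{-1}(y^t-y^{t-1})$, and let $q$ be the common output of Sum applied to the vectors $A_iA_i^\top v$. Accept the trial if
$$\langle v,q\rangle\le10\|v\|_P^2.\tag{3}$$
Otherwise discard $\lambda^t,x^t,y^t,c^t$ and update
$$a=q+(\theta+j\eta^2)v-Pv,\qquad P\leftarrow P+\frac{aa^\top}{3\langle v,a\rangle},\qquad j\leftarrow j+1.\tag{4}$$

At the end of block $k$, let $u^k$ be the mean of its $T$ accepted points $x^t$. The epoch outputs
$$(\hat x,\hat\lambda,\hat y,\hat c)=\sum_{t=1}^Nw_t(x^t,\lambda^t,y^t,c^t),$$
which becomes $(x^0,\lambda^0,y^0,c^0)$ for the next epoch. The metric $P$ and the counter $j$ carry over.

**Remark 2.** Step 1 is optimistic follow-the-regularized-leader with a growing regularizer [11]. Step 2 is a form of gradient sliding [12]. Formula (4) is a damped symmetric rank-one update, which we analyze by a determinant potential, as is common for quasi-Newton methods [10]. The restart argument is in the spirit of [13], [14].

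The regularizer in step 1 stays centered at $\lambda^0$. Enlarging it therefore invalidates none of the earlier steps, and a rejection costs one trial rather than an epoch. This is why the costs of learning and of optimizing add.

## IV. Convergence Analysis

### A. The Cost of Learning the Metric

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, extended by zeros. Define
$$J(\theta)=\max\Big\{k\in\mathbb Z_{\ge0}:\ 4^k\le\prod_{m=1}^k\big(2+\sigma_m^2/\theta\big)\Big\}.$$
This function is nonincreasing in $\theta$.

**Lemma 3.**

(i) We have $J(\theta)\le\|A\|_F^2/\theta$. If $\sigma_{m+1}^2\le\theta$, then $J(\theta)\le3m\log_2(2+\kappa_A)$.

(ii) At most $J(\theta)$ trials are rejected in the entire run. The metric is nondecreasing and satisfies $\theta I\preceq P\preceq Q+2\theta I$.

(iii) Condition (1) can be met with $O(\sqrt{\kappa_A/\theta}\log\Gamma)$ proximal steps for $h^*$, without communication or products with $A_i$.

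*Proof.* See Appendix B.

### B. Linear Convergence

Fix an epoch. Superscripts now refer to accepted trials. By Lemma 2 and the linearity of the restart,
$$y^t+\sum_ic_i^t=Ax^t,\qquad\text{so}\qquad \|y^t-Ax^t\|\le\gamma_t:=\sum_i\|c_i^t\|\quad(0\le t\le N).\tag{5}$$

Let $D(\lambda)=\min_{\lambda'\in\Lambda^*}\|\lambda-\lambda'\|_{Q+I}$, and let $\lambda^*$ attain $D(\lambda^0)$. Define
$$V=\|x^0-x^*\|^2+\frac{D(\lambda^0)^2}{4\kappa_f}+\gamma_0^2,\qquad X^2=\sum_{t=1}^N\|x^t-x^{t-1}\|^2,\qquad \Omega^2=V+X^2.$$

The next two lemmas bound the primal and dual parts of the gap.

**Lemma 4.** For every $x$,
$$f(\hat x)-f(x)+\sum_tw_t\langle\lambda^t,A(x^t-x)\rangle\le\frac{\|x-x^0\|^2}{16}-\frac{X^2}{32}.$$

*Proof.* See Appendix C.

**Lemma 5.** It holds that
$$h^*(\hat\lambda)-h^*(\lambda^*)-\sum_tw_t\langle y^t,\lambda^t-\lambda^*\rangle\le\frac{D(\lambda^0)^2}{32\kappa_f}+\frac{X^2}{64}+\frac1{16}\sum_{t=0}^N\gamma_t^2+2\sum_{t=1}^N\xi_t .$$

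*Proof.* See Appendix D.

The following two lemmas convert the gap into distances and control the inexact computations.

**Lemma 6.** With $x'=x^*-A^\top(\hat\lambda-\lambda^*)/(2\kappa_f)$,
$$\frac12\|\hat x-x^*\|^2+\frac{D(\hat\lambda)^2}{8\kappa_f}\le\mathcal L(\hat x,\lambda^*)-\mathcal L(x',\hat\lambda)-\frac18\|x'-x^*\|^2.$$

*Proof.* See Appendix E.

**Lemma 7.** For $1\le t\le N$,
$$\gamma_t\le2\eta\Omega,\qquad\|\lambda^t-\lambda^*\|\le\Gamma^2\Omega,\qquad2\xi_t\le\eta^2\Gamma^4\Omega^2.$$

*Proof.* See Appendix F.

**Theorem 1.** Let Assumptions 1–3 hold and let $\theta\in[1,\kappa_A]$. After $S$ epochs, the output of LPGA satisfies
$$\|\hat x-x^*\|^2\le3^{-S}R^2.$$
These epochs use at most $9\sqrt{\kappa_f}\,S$ gradients of each $f_i$ and at most
$$369\sqrt{\kappa_f\theta}\,S+J(\theta)$$
trials. Each trial uses two products with each of $A_i$ and $A_i^\top$, and $O(\sqrt{\kappa_A/\theta}\log\Gamma)$ proximal steps for $h^*$. It takes at most $4\Delta$ rounds under Assumption 3(i), and $O(\chi\log(n\Gamma))$ rounds under Assumption 3(ii).

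*Proof.* The gap $\mathcal L(\hat x,\lambda^*)-\mathcal L(x',\hat\lambda)$ equals the sum of the left sides of Lemma 4 (at $x=x'$) and Lemma 5, plus
$$\sum_tw_t\langle y^t-Ax^t,\lambda^t-\lambda^*\rangle.$$
Also,
$$\tfrac1{16}\|x'-x^0\|^2\le\tfrac18\|x'-x^*\|^2+\tfrac18\|x^0-x^*\|^2.$$

Let $V^+$ be the value of $V$ for the next epoch, and let $\hat\gamma=\sum_i\|\hat c_i\|$, so that $\hat\gamma\le\max_{t\ge1}\gamma_t$. Lemmas 4–6 and (5) give
$$\frac{V^+}2\le\frac V8-\frac{X^2}{64}+\mathcal E,$$
where
$$\mathcal E=\frac{\hat\gamma^2}2+\sum_{t=1}^N\Big(\frac{\gamma_t^2}{16}+2\xi_t+w_t\gamma_t\|\lambda^t-\lambda^*\|\Big).$$
Using Lemma 7, $N\le\Gamma$ and $\eta=\Gamma^{-3}$, we obtain
$$\mathcal E\le\Big(2\eta^2+\frac{\Gamma\eta^2}4+\Gamma^5\eta^2+2\Gamma^2\eta\Big)\Omega^2\le\frac4\Gamma\Omega^2\le\frac{V+X^2}{64}.$$
Hence $V^+\le\frac9{32}V\le V/3$. In the first epoch $V=R^2$, which proves the error bound.

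Each epoch has $N$ accepted trials and $K$ gradient evaluations. A rejection needs no new gradient, because $z^k$ depends only on earlier blocks. Lemmas 2 and 3 give the remaining counts. ∎

**Remark 3.** Take $\theta=1$. Then $N\le360\sqrt{\kappa_f}$, and at most $3p\log_2(2+\kappa_A)$ trials are ever rejected. After $t$ trials the squared error of the latest output is therefore $O(\delta^t)$, with
$$\delta=3^{-1/(360\sqrt{\kappa_f})}.$$
The matrix $A$ affects only the constant in front.

In contrast, the factor in [1, Theorem 1] is at least $1-1/\kappa$ when $\nu=\lambda_{\min}(AA^\top)$. Indeed, the product of the primal and dual step sizes there is at most $1/(\kappa_f\max_i\|A_i\|^2)$. The eigenvalue that this product multiplies is at most $\nu/n$, as testing on consensus vectors shows.

### C. Cube-Root Complexity

Balancing the two terms in Theorem 1 removes the dimension from the number of trials.

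**Theorem 2.** Let Assumptions 1–3 hold, let $L\ge1$, and choose
$$\theta=\min\Big\{\kappa_A,\ \max\Big\{1,\Big(\frac{\tau}{\sqrt{\kappa_f}L}\Big)^{2/3}\Big\}\Big\}.$$
LPGA finds an $\varepsilon$-solution in
$$O\Big(\min\Big\{\sqrt{\kappa_f\kappa_A}\,L,\ \ (\tau\kappa_fL^2)^{1/3}+\sqrt{\kappa_f}\,L\Big\}\Big)\tag{6}$$
trials. Each agent uses $O(\sqrt{\kappa_f}L)$ gradients and $O(\sqrt{\kappa_f\kappa_A}\,L\log\Gamma)$ proximal steps. All hidden constants are absolute.

*Proof.* Run $S=\lceil L\rceil$ epochs. If $\theta=\kappa_A$, Lemma 3(i) with $m=0$ gives $J(\theta)=0$. Otherwise $\theta^{3/2}\ge\tau/(\sqrt{\kappa_f}L)$, so
$$J(\theta)\le\tau/\theta\le\sqrt{\kappa_f\theta}\,L.$$
In both cases there are $O(\sqrt{\kappa_f\theta}\,L)$ trials, and substituting $\theta$ gives (6). Multiplying by the proximal cost of one trial gives the last count. ∎

**Remark 4.** Taking $\kappa_A=\kappa_{\rm loc}$ and $\tau=r\kappa_{\rm loc}$ gives Table I. Up to logarithms, the proximal count is no larger than that of MiD2A. The additional expense is local linear algebra: each agent stores $P$, a multiple of the identity plus a matrix of rank at most $J(\theta)$, and applies $P$ and $P^{-1}$.

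The best $\theta$ need not be known. Define *adaptive LPGA* as follows. Set $S=\lceil L\rceil$ and start with $\theta=1$. Whenever $j$ reaches $SN$, replace $\theta$ by $4\theta$, recompute the parameters, reset $P=\theta I$ and $j=0$, and rerun the current epoch. Stop after $S$ completed epochs.

**Theorem 3.** Under Assumptions 1–3 and for $L\ge1$, adaptive LPGA finds an $\varepsilon$-solution with $O(\sqrt{\kappa_f}(L+\log\kappa_A))$ gradients and
$$O\Big(\inf_{1\le\theta\le\kappa_A}\big\{\sqrt{\kappa_f\theta}\,L+J(\theta)\big\}\Big)$$
trials. This number is bounded by (6), and also by
$$O\Big(\min_{m\ge0}\big\{m\log(2+\kappa_A)+\sqrt{\kappa_f}\max\{1,\sigma_{m+1}\}L\big\}\Big).$$

*Proof.* By (8) in Appendix B, a rejection implies $10\theta\|v\|^2<\langle v,q\rangle\le2\kappa_A\|v\|^2$. Thus $\theta$ never leaves $[1,\kappa_A]$, and at most $\log_4\kappa_A$ epochs are abandoned. The quantity $V$ depends on neither $\theta$ nor $P$, so every completed epoch still contracts it. This proves the accuracy and gradient claims.

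Write $N(\theta)$ for the epoch length. At most $2SN(\theta)$ trials are spent at each value of $\theta$. By geometric summation the total is $O(SN(\bar\theta))$, where $\bar\theta$ is the last value. This proves the first trial bound if $\bar\theta=1$.

Otherwise $\theta'=\bar\theta/4$ satisfies $J(\theta')\ge SN(\theta')$. Since $N$ is nondecreasing and $J$ is nonincreasing,
$$SN(\theta')\le SN(\theta)+J(\theta)\qquad\text{for every }\theta\in[1,\kappa_A].$$
As $N(\bar\theta)\le2N(\theta')$, the first trial bound follows. For the other two, take $\theta$ as in Theorem 2, or take $\theta=\max\{1,\sigma_{m+1}^2\}$ in Lemma 3(i). ∎

## V. Lower Bounds

Call an algorithm *support-respecting* if all stored vectors start at zero and agent $i$ obtains new vectors only by:

- applying $\nabla f_i$, $A_i$, $A_i^\top$, or a proximal map of $h$ or $h^*$ to a stored vector;
- receiving stored vectors in $\mathbb R^p$ from a neighbor during a round;
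- forming a vector supported within the union of the supports of its stored vectors in the same space.

This class contains the linear-span methods. It also contains LPGA, because $Pv$ and $P^{-1}v$ lie in the span of $v$ and the earlier update vectors $a$.

**Theorem 4.** Let $\kappa_f\ge1$, $\kappa_A\ge5$, $L\ge4$ and $\tau\ge\sqrt{\kappa_f}L$. Put
$$H=\min\big\{\sqrt{\kappa_f\kappa_A}\,L,\ (\tau\kappa_fL^2)^{1/3}\big\}.$$
Consider the instances, of any dimensions, that satisfy Assumptions 1 and 2(a) with these parameters.

(i) On every fixed connected graph of diameter $\Delta\ge1$, there is an instance on which every support-respecting algorithm needs at least $(H/18-1)\Delta$ rounds to find an $\varepsilon$-solution.

(ii) Every deterministic algorithm that accesses the $A_i$ only through products with $A_i$ and $A_i^\top$ needs, on some instance, at least $H/18$ products at one agent to find an $\varepsilon$-solution. This holds even if $f$ and $h$ are known.

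*Proof.* See Appendix G.

**Remark 5.** In the range of Theorem 4, the bound (6) is $O(H)$. The product count of LPGA is thus optimal among deterministic algorithms, and its round count under Assumption 3(i) is optimal among support-respecting ones, up to absolute constants.

Since $p\le\tau$ in case (a), the condition $\tau\ge\sqrt{\kappa_f}L$ is the usual requirement that the dimension may be as large as the number of steps. We claim no matching bound outside this range. Like the bound in [4], part (i) does not cover methods that inject other vectors, such as random sketches.

**Remark 6.** The exponent $1/3$ is sharp already for scalar agents. Give each of the $2p$ columns of the instance in part (i) to a separate agent. In the notation of Appendix G, $\kappa_{\rm loc}\le4p\vartheta\le\tau$, and the same proof gives at least $H/18-1$ rounds on any connected graph on these agents. Taking $\kappa_A\ge\tau$ yields $H\ge(\kappa L^2)^{1/3}$.

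## VI. Conclusion

Because the coupling function is public, the agents can learn a common metric for the multiplier while they optimize, and they pay for this learning only once. This gives an asymptotic rate independent of the coupling matrix and, for bounded local ranks, a cube-root complexity where earlier methods have a square root. The constants have not been optimized, and we report no experiments. It remains open whether a similar saving in communication is possible with private nonsmooth terms.

## Appendix A: Proof of Lemma 2

Under Assumption 3(i), add the vectors up a fixed breadth-first spanning tree and send the total back down. All remainders are zero.

Under Assumption 3(ii), let $j=\lceil\log_2(2n/\rho)\rceil$ and $\bar v=\frac1n\sum_iv_i$. In $j\chi$ rounds, agent $i$ obtains $\phi_i$ and $b_i=\phi_i^{-1}\sum_kC_{ik}v_k$. These satisfy
$$\Big(\sum_i\|b_i-\bar v\|^2\Big)^{1/2}\le e:=2^{-j}\sum_i\|v_i\|.\tag{7}$$

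For another $j\chi$ rounds, the agents propagate the coordinatewise maximum of the $b_i$. The matrix that Assumption 3(ii) provides for this window has no zero entry, since $2^{-j}<1/n$. Information therefore passes from every agent to every other, and all agents obtain the exact maximum $b_{\max}$. By (7), $\|b_{\max}-\bar v\|\le e$.

Set $s=nb_{\max}$ and $c_i=\phi_i(b_i-b_{\max})$. Since $\sum_i\phi_i=n$ and $\sum_i\phi_ib_i=\sum_iv_i$, the required identity holds. Moreover,
$$\sum_i\|c_i\|\le2ne\le\rho\sum_i\|v_i\|.\qquad∎$$

## Appendix B: Proof of Lemma 3

(i) For $k=J(\theta)$,
$$2^k\le\prod_{m\le k}\Big(1+\frac{\sigma_m^2}{2\theta}\Big)\le\exp\frac{\|A\|_F^2}{2\theta}.$$
This gives the first bound because $2\ln2>1$. If $\sigma_{m+1}^2\le\theta$, then $4^k\le(2+\kappa_A)^m3^k$. This gives the second because $\log_2(4/3)>1/3$.

(ii) Lemma 2 and $\|A_i\|^2\le\kappa_A$ imply
$$\|q-Qv\|\le\rho n\kappa_A\|v\|=\eta\|v\|.\tag{8}$$
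We show by induction that, after $j$ rejections,
$$\theta I\preceq P\preceq Q+(\theta+j\eta^2)I,\qquad \det(P/\theta)\ge4^j.\tag{9}$$

This is clear for $j=0$. Consider the next rejection, and put
$$G=Q+(\theta+j\eta^2)I-P\succeq0,\qquad e=q-Qv.$$
Then $a=Gv+e$. Since (3) fails,
$$\zeta:=\langle v,a\rangle>9\|v\|_P^2\ge9\|v\|^2,\qquad \langle v,Gv\rangle\le\zeta+\eta\|v\|^2\le\tfrac32\zeta.$$
The Cauchy–Schwarz inequality gives $Gvv^\top G\preceq\langle v,Gv\rangle G$. Hence
$$aa^\top\preceq2Gvv^\top G+2ee^\top\preceq3\zeta(G+\eta^2I).$$
The new metric $P^+$ thus satisfies $P\preceq P^+\preceq Q+(\theta+(j+1)\eta^2)I$. Furthermore, since $\zeta\le\|v\|_P\|a\|_{P^{-1}}$,
$$\frac{\det P^+}{\det P}=1+\frac{\|a\|_{P^{-1}}^2}{3\zeta}\ge1+\frac{\zeta}{3\|v\|_P^2}>4 .$$
This proves (9).

The matrix $P-\theta I$ has rank at most $j$. As long as $j\eta^2\le1$, (9) and the monotonicity of eigenvalues give
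$$4^j\le\det(P/\theta)\le\prod_{m=1}^j(2+\sigma_m^2/\theta).$$
Then $j\le J(\theta)\le p\kappa_A$, which in turn implies $(j+1)\eta^2\le1$. By induction, $j\le J(\theta)$ and $j\eta^2\le1\le\theta$ hold throughout the run.

(iii) The function $\Psi_t$ is $\beta\theta$-strongly convex, and its quadratic part is $3\beta\kappa_A$-smooth. By Lemma 1(ii), $\lceil5\sqrt{\kappa_A/\theta}\rceil$ FISTA steps from $\lambda$ give a gap of at most $\beta\theta\|\lambda-m^t\|^2/4$. Such a run therefore at least halves the squared distance to $m^t$. Starting at $\lambda^0$, a sequence of $\lceil2\log_2(1/\eta)\rceil$ runs gives
$$\xi_t\le\tfrac12\beta\theta\eta^2\|\lambda^0-m^t\|^2,$$
which implies (1). ∎

## Appendix C: Proof of Lemma 4

Write $g^k=\nabla f(z^k)$, $\delta_k=(2k-1)/K^2$ and $\Theta_k=k^2/K^2$. Update (2) is equivalent to
$$16w_t(g^k+A^\top\lambda^t)=x^{t-1}-x^t+\frac{u^{k-1}-x^t}T.$$
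Taking the inner product with $2(x^t-x)$ gives
$$\begin{aligned}32w_t\langle g^k+A^\top\lambda^t,x^t-x\rangle={}&\|x-x^{t-1}\|^2-\|x-x^t\|^2-\|x^t-x^{t-1}\|^2\\&+\tfrac1T\big(\|x-u^{k-1}\|^2-\|x-x^t\|^2-\|x^t-u^{k-1}\|^2\big).\end{aligned}$$
Sum over $t$, applying Jensen's inequality to the second line within each block. Both lines telescope, and we obtain
$$\sum_k\delta_k\langle g^k,u^k-x\rangle+\sum_tw_t\langle\lambda^t,A(x^t-x)\rangle\le\frac{\|x-x^0\|^2}{16}-\frac{X^2}{32}-\frac1{32}\sum_k\|u^k-u^{k-1}\|^2.\tag{10}$$

Let $\bar u^0=u^0$ and $\bar u^k=\Theta_k^{-1}\sum_{m=1}^k\delta_mu^m$. Then $\bar u^K=\hat x$ and $\bar u^k-z^k=(\delta_k/\Theta_k)(u^k-u^{k-1})$. Smoothness, followed by convexity, yields
$$\begin{aligned}\Theta_kf(\bar u^k)&\le\Theta_k\big(f(z^k)+\langle g^k,\bar u^k-z^k\rangle\big)+\frac{\kappa_f\delta_k^2}{2\Theta_k}\|u^k-u^{k-1}\|^2\\&\le\Theta_{k-1}f(\bar u^{k-1})+\delta_kf(x)+\delta_k\langle g^k,u^k-x\rangle+\frac1{32}\|u^k-u^{k-1}\|^2.\end{aligned}$$
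Here we used $\kappa_f\delta_k^2/(2\Theta_k)\le2\kappa_f/K^2\le1/32$. Sum over $k$, with $\Theta_0=0$ and $\Theta_K=1$, and add (10). ∎

## Appendix D: Proof of Lemma 5

Let $P_t$ be the metric in the accepted trial of step $t$, and put $d^t=w_t(y^t-y^{t-1})$. Define $\psi_0=0$ and
$$\psi_t(\lambda)=\Psi_t(\lambda)-\langle d^t,\lambda\rangle=\sum_{s=1}^tw_s\big(h^*(\lambda)-\langle y^s,\lambda\rangle\big)+\frac\beta2\|\lambda-\lambda^0\|_{P_t}^2 .$$
Since the metric is nondecreasing,
$$\psi_t(\lambda^t)\ge\min\psi_{t-1}+w_t\big(h^*(\lambda^t)-\langle y^t,\lambda^t\rangle\big).\tag{11}$$

Strong convexity gives $\Psi_t(\lambda)\ge\Psi_t(m^t)+\frac\beta2\|\lambda-m^t\|_{P_t}^2$. In particular, $\frac\beta2\|\lambda^t-m^t\|_{P_t}^2\le\xi_t$. With Young's inequality, it follows that
$$\psi_t(\lambda^t)-\min\psi_t\le\xi_t+\langle d^t,m^t-\lambda^t\rangle+\frac{\|d^t\|^2_{P_t^{-1}}}{2\beta}\le2\xi_t+\frac{\|d^t\|^2_{P_t^{-1}}}{\beta}.\tag{12}$$

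Combine (11) and (12), sum over $t$, and use $\min\psi_N\le\psi_N(\lambda^*)$ and the convexity of $h^*$. The left side of the lemma is then at most
$$\frac\beta2\|\lambda^*-\lambda^0\|_{P_N}^2+2\sum_t\xi_t+\sum_t\frac{w_t^2}\beta\|y^t-y^{t-1}\|^2_{P_t^{-1}}.\tag{13}$$
Since $P_N\preceq2\theta(Q+I)$, the first term is at most $D(\lambda^0)^2/(32\kappa_f)$.

For the last term, let $v=P_t^{-1}(y^t-y^{t-1})$. By (3) and (8), $\|A^\top v\|^2\le11\|v\|_{P_t}^2$. Using (5) and $P_t\succeq I$,
$$\|v\|_{P_t}^2=\langle v,y^t-y^{t-1}\rangle\le\|v\|_{P_t}\big(\sqrt{11}\,\|x^t-x^{t-1}\|+\gamma_t+\gamma_{t-1}\big).$$
Therefore
$$\|y^t-y^{t-1}\|_{P_t^{-1}}^2\le12\big(\|x^t-x^{t-1}\|^2+(\gamma_t+\gamma_{t-1})^2\big).$$
Finally, $w_t\le2/(KT)$ gives $w_t^2/\beta\le1/800$, and $12/800\le1/64$. The last term of (13) is thus at most $\frac1{64}\big(X^2+4\sum_{t=0}^N\gamma_t^2\big)$. ∎

## Appendix E: Proof of Lemma 6

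Let $\delta=\hat\lambda-\lambda^*$ and $B=h^*(\hat\lambda)-h^*(\lambda^*)-\langle Ax^*,\delta\rangle\ge0$. Strong convexity gives
$$\mathcal L(\hat x,\lambda^*)-\mathcal L(x^*,\lambda^*)\ge\tfrac12\|\hat x-x^*\|^2.$$
Smoothness and $\nabla f(x^*)=-A^\top\lambda^*$ give
$$\mathcal L(x^*,\lambda^*)-\mathcal L(x',\hat\lambda)\ge B-\langle A^\top\delta,x'-x^*\rangle-\frac{\kappa_f}2\|x'-x^*\|^2=B+\frac{3\|A^\top\delta\|^2}{8\kappa_f}.$$
Since $\|x'-x^*\|^2\le\|A^\top\delta\|^2/\kappa_f$, it suffices to prove
$$D(\hat\lambda)^2\le2\|A^\top\delta\|^2+8\kappa_fB.$$

- In case (a), this follows from $\|\delta\|\le\|A^\top\delta\|$.
- In case (b), Lemma 1(i) gives $B\ge\|\delta\|^2/(2l_h)$. Hence $\|\delta\|^2\le\|A^\top\delta\|^2+(\kappa_f/l_h)\|\delta\|^2\le\|A^\top\delta\|^2+2\kappa_fB$.
- In case (c), $\Lambda^*=\lambda^*+\ker A^\top$. We may therefore replace $\delta$ by its projection onto the range of $A$, whose norm is at most $\|A^\top\delta\|$. ∎

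## Appendix F: Proof of Lemma 7

By Lemma 2,
$$\gamma_t\le\rho\big(n\sqrt{\kappa_A}\,\|x^t-x^{t-1}\|+\gamma_{t-1}\big)\le\eta(X+\gamma_{t-1}).$$
Since $X,\gamma_0\le\Omega$, induction gives $\gamma_t\le2\eta\Omega\le\Omega$ for $t\ge1$. Consequently, for $0\le s\le N$,
$$\|y^s-Ax^*\|\le\sqrt{\kappa_A}\big(\|x^0-x^*\|+\sqrt NX\big)+\gamma_s\le3\Gamma\Omega .$$

Put
$$e=\sum_{s=1}^{t-1}w_s(y^s-Ax^*)+w_t(y^{t-1}-Ax^*),$$
so that $\|e\|\le3\Gamma\Omega$. The optimality condition for $m^t$ reads
$$W_tAx^*+e-\beta P_t(m^t-\lambda^0)\in W_t\,\partial h^*(m^t).$$
Since $Ax^*\in\partial h^*(\lambda^*)$, monotonicity gives $\langle e-\beta P_t(m^t-\lambda^0),m^t-\lambda^*\rangle\ge0$. Hence
$$\|m^t-\lambda^*\|_{P_t}\le\|\lambda^0-\lambda^*\|_{P_t}+\|e\|/\beta.$$

We have $\|\lambda^0-\lambda^*\|_{P_t}^2\le8\theta\kappa_fV\le\Gamma\Omega^2$ and $1/\beta\le\Gamma/30$. Thus both $\|m^t-\lambda^*\|_{P_t}$ and $\|m^t-\lambda^0\|_{P_t}$ are at most
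$$\big(2\sqrt\Gamma+\Gamma^2/10\big)\Omega\le\Gamma^2\Omega/2.$$
Now (1) and $\beta\le1$ give $2\xi_t\le\eta^2\Gamma^4\Omega^2$. By strong convexity, (1) also gives $\|\lambda^t-m^t\|_{P_t}\le\eta\Gamma^2\Omega/2$. Therefore $\|\lambda^t-\lambda^*\|\le\Gamma^2\Omega$. ∎

## Appendix G: Proof of Theorem 4

We use Nesterov's quadratic chain [18], split between distant agents as in [16], [4], and rotated as in [19]. Its length is chosen to fit the Frobenius bound.

*The instance.* Set
$$\vartheta=\min\Big\{\frac{\kappa_A-1}4,\Big(\frac\tau{\sqrt{\kappa_f}L}\Big)^{2/3}\Big\}\ge1,\qquad p=\Big\lfloor\frac\tau{4\vartheta}\Big\rfloor.$$
Since $\tau/(4\vartheta)\ge\sqrt{\kappa_f\vartheta}\,L/4\ge1$ and $(\kappa_A-1)/4\ge\kappa_A/5$, we have
$$p\ge\sqrt{\kappa_f\vartheta}\,L/8\ge H/18.\tag{14}$$
Let $\omega\in(0,1)$ solve $(1-\omega)^2/\omega=1/(\kappa_f\vartheta)$. Then $\omega\ge1/3$, and
$$\ln(1/\omega)\le\omega^{-1/2}-\omega^{1/2}=(\kappa_f\vartheta)^{-1/2}.\tag{15}$$

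Let $B\in\mathbb R^{p\times p}$ have columns $e_j-e_{j+1}$ for $j<p$, and last column $\sqrt{1-\omega}\,e_p$. For $x=(u,z)\in\mathbb R^p\times\mathbb R^p$, define
$$f(u,z)=\tfrac12\|u\|^2+\tfrac{\kappa_f}2\|z\|^2,\qquad A=[\sqrt\vartheta B,\ I],\qquad h=\iota_{\vartheta(1-\omega)e_1}.$$
Then $AA^\top\succeq I$, $\|A\|^2\le1+4\vartheta\le\kappa_A$, and $\|A\|_F^2\le2p\vartheta+p\le\tau$.

For $\pi=(\omega,\omega^2,\dots,\omega^p)$, direct multiplication gives
$$(\vartheta BB^\top+I/\kappa_f)\pi=\vartheta(1-\omega)e_1.$$
The saddle point is therefore $\lambda^*=-\pi$, $u^*=\sqrt\vartheta B^\top\pi$, $z^*=\pi/\kappa_f$. Put
$$\Sigma=\vartheta(1-\omega)^2\sum_{j\ge1}\omega^{2j}=\frac\omega{\kappa_f}\sum_{j\ge1}\omega^{2j}.$$

For $j<p$ we have $(u_j^*)^2=\vartheta(1-\omega)^2\omega^{2j}$. The last square $(u_p^*)^2$ equals $1+\omega$ times the sum of these expressions over $j\ge p$. Hence, for $0\le m<p$,
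$$\sum_{j>m}(u_j^*)^2\ge\omega^{2m}\Sigma,\qquad\|u^*\|^2\le2\Sigma,\qquad\|\pi\|^2\le3\kappa_f\Sigma.$$
It follows that
$$R^2=\|u^*\|^2+\frac{\|\pi\|^2}{\kappa_f^2}+\frac{\|u^*\|^2+2\|\pi\|^2}{4\kappa_f}\le7\Sigma .$$

Take $m=\lceil H/18\rceil-1$. By (14) and (15), $m<p$ and $\omega^{2m}\ge e^{-L/4}$. Since $L\ge4$,
$$\sum_{j>m}(u_j^*)^2\ge\tfrac17e^{-L/4}R^2>\varepsilon R^2.\tag{16}$$

*Proof of (i).* Choose two agents at distance $\Delta$. Give the first one $z$ and the odd coordinates of $u$, and give the second one the even coordinates. Any agent without a variable receives a scalar variable with cost $x_i^2/2$ and $A_i=0$.

Gradients preserve supports, and the proximal maps can add only the first coordinate of $\mathbb R^p$. The variable $z_j$ interacts only with coordinate $j$ of $\mathbb R^p$. The variable $u_j$ interacts only with coordinates $j$ and $j+1$.

Thus, while $u_j,u_{j+1},\dots$ vanish in all memories, all stored vectors in the coupling space are supported in $\{1,\dots,j\}$. The coordinates of $u$ therefore become nonzero in order. Coordinate $j+1$ of the coupling space first appears at the owner of $u_j$, and it must reach the other agent before $u_{j+1}$ can become nonzero. This takes at least $\Delta$ rounds.

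By (16), an $\varepsilon$-solution has $u_j\ne0$ for some $j>m$. Producing it takes at least $m\Delta\ge(H/18-1)\Delta$ rounds.

*Proof of (ii).* Let one agent own $u,z\in\mathbb R^{2p}$, with the same formulas for $f$ and $h$, and let
$$A=[\sqrt\vartheta\,YBZ^\top,\ I_{2p}].$$
Here $Y,Z\in\mathbb R^{2p\times p}$ have orthonormal columns, and $Y_1=e_1$. The spectral bounds are unchanged, and $\|A\|_F^2\le2p\vartheta+2p\le\tau$. The solution is $(Zu^*,Yz^*)$ with multiplier $-Y\pi$, so $R$ is unchanged.

Suppose that the algorithm makes at most $m$ queries. We may pad these to exactly $m$, and let query $j$ return both $A(u^{(j)},z^{(j)})$ and $A^\top\lambda^{(j)}$. Choose the columns of $Y$ and $Z$ during the run, each orthogonal to the earlier columns of the same matrix, as follows.

- At query $j$, choose $Z_j\perp u^{(1)},\dots,u^{(j-1)}$ and $Y_{j+1}\perp\lambda^{(1)},\dots,\lambda^{(j)}$.
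- After the output $(\hat u,\hat z)$, choose the remaining columns of $Y$ orthogonal to all the $\lambda^{(j)}$, and those of $Z$ orthogonal to all the $u^{(j)}$ and to $\hat u$.

Each choice imposes at most $2p-1$ orthogonality conditions, so it is possible. For $i>j$ we have $Z_i\perp u^{(j)}$ and $Y_i\perp\lambda^{(j)}$. The answer to query $j$ thus involves only $Z_1,\dots,Z_j$ and $Y_1,\dots,Y_{j+1}$, and all answers are consistent with the final matrix.

By (16),
$$\|\hat u-Zu^*\|^2\ge\sum_{j>m}(u_j^*)^2>\varepsilon R^2.$$
Hence at least $m+1\ge H/18$ products are necessary. ∎
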